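# Quasi-analyticity and the global convergence of a modified Landweber iteration for optical tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a bounded absorption coefficient in two or three dimensions from measurements on a boundary patch. A one-sided variant of the projected modified Landweber iteration is shown to converge from every initial guess if the coefficient is quasi-analytic on the cells of a known partition. The iteration is anchored at a function that depends on the smoothness class and the noise level, but not on the unknown. No nonlinearity or smallness condition is assumed. For analytic coefficients with known bounds and full data, the rate is of Hölder type. Quasi-analyticity is sharp: every other Denjoy–Carleman class contains a line segment of coefficients on which no anchor works and no convex cost makes the semidefinite relaxation exact.

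## 1 Introduction

We are concerned with the nonlinear inverse problem

$$F(c)=M^\delta,$$

where $c$ is the absorption coefficient of a diffusive medium, $F(c)$ is its Robin-to-Dirichlet map, and $M^\delta$ is a noisy measurement.

The classical convergence proofs for Landweber type methods require a tangential cone condition [12] or a source condition with a small source element [20]. Egger [9] analyzed the projected modified Landweber iteration under approximate source conditions [5] and tested it on this problem. He could verify neither the cone condition nor the source condition, and he pointed out that convergence requires the remainder in the source condition to tend to zero.

We prove such a source condition for optical tomography, after two changes to the method. The iteration responds only to the positive part of $F(c_n)-M^\delta$, and its damping term points to an *anchor* $c_*$ that differs from the initial guess. The method then addresses the convex problem

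$$\min \mathcal R(c)\quad\text{subject to}\quad F(c)\preceq M^\delta, \tag{1}$$

with $\mathcal R(c)=\|c-c_*\|^2$, where $\preceq$ is the semidefinite order. The question is for which classes of coefficients a cost $\mathcal R$ can be chosen in advance.

The relaxation (1) is due to Harrach [13]. He proved that an exact linear cost exists for conductivities that are constant on finitely many known pixels; see [1, 14] for further work with finitely many unknowns. Other convex approaches use Carleman weights after truncating the problem [17], or a lifting whose source condition is left open for boundary data [2].

We answer the question for Denjoy–Carleman classes on a known partition. Costs that guarantee any prescribed accuracy exist *if and only if the class is quasi-analytic*; the precise statement is Theorem 2.2. In that case the iteration converges globally in $L^2$, with data on an arbitrarily small patch. Only the true coefficient has to be regular, while the iterates are merely bounded. This includes piecewise analytic coefficients of the kind considered in the uniqueness theory of Kohn and Vogelius [18]. In every class that is not quasi-analytic, the analogue of Harrach's theorem for absorption coefficients already fails for a family with one unknown parameter.

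Several tools are borrowed. Our source condition is a one-sided approximate variational inequality in the sense of [10]. The exponential solutions of [22] were used to verify logarithmic source conditions in [15]. Their combination with the Kelvin transform and Runge approximation comes from the linearized local uniqueness theorem [8]; see [7] for analytic backgrounds. Propagation through cells appears in [4], and the accumulation of small steps recalls Bang's proof of the Denjoy–Carleman theorem [6]. The new point is that a *one-sided* inequality can be propagated at the price of a linear functional that does not depend on the coefficients.

Section 2 contains the assumptions and the main theorem. In Section 3, we estimate the iteration error under the source condition, which is verified in Section 4. Section 5 treats classes that are not quasi-analytic, and a short discussion closes the paper.

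## 2 Basic assumptions and preliminary results

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. For fixed $b>0$, put $\mathcal C_b=\{c\in L^2(\Omega):0\le c\le b\}$. For $c\in\mathcal C_b$, $g\in L^2(\Omega)$ and $q\in L^2(\Gamma)$, extended by zero, let $G_c(g,q)\in H^1(\Omega)$ solve

$$-\Delta u+cu=g\ \text{ in }\Omega,\qquad \partial_nu+u=q\ \text{ on }\partial\Omega .$$

The measurement is the self-adjoint operator $F(c)q=G_c(0,q)|_\Gamma$. The data $M^\delta$ are self-adjoint and satisfy $\|M^\delta-F(c^\dagger)\|\le\delta\le1$ in the operator norm.

For functions, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$, and $\|\cdot\|_*$ is the norm of $H^1(\Omega)'$. We write $\lambda_+(T)=\sup_{\|q\|\le1}(Tq,q)\ge0$.

**Lemma 2.1.** *For $c,c^\dagger\in\mathcal C_b$ and $h=c-c^\dagger$, define the Hermitian form $Q(u,v)=(hu,v)-(G_c(hu,0),hv)$, and let $Q(u)=Q(u,u)$. Then*

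$$\big((F(c^\dagger)-F(c))q,q\big)=Q(u)\qquad\text{for }u=G_{c^\dagger}(0,q). \tag{2}$$

*Moreover, for all $u,v\in H^1(\Omega)$ and with $C=C(\Omega,b)$,*

$$|Q(u,v)|\le C\|u\|_{H^1}\|hv\|_*,\qquad Q(u)\le(hu,u)-C^{-1}\|hu\|_*^2 . \tag{3}$$

*Proof.* We have $u-G_c(0,q)=G_c(hu,0)$. By symmetry of $G_c$, the left side of (2) equals $(hu,G_c(0,q))=Q(u)$. The weak formulation is bounded and coercive uniformly in $c$. Hence $\|G_c(g,0)\|_{H^1}\le C\|g\|_*$ and $(G_c(g,0),g)\ge C^{-1}\|g\|_*^2$, which gives (3). □

Next we describe the coefficients. Let $\Omega_1,\dots,\Omega_I$ be disjoint connected open subsets of $\Omega$ that cover it up to a null set, and put $\Omega_0=\mathbb R^d\setminus\overline\Omega$. For every $i\ge1$, we assume that some point $y_i\in\partial\Omega_i\cap\partial(\Omega_0\cup\dots\cup\Omega_{i-1})$ has a neighborhood that meets neither $\partial\Omega\setminus\Gamma$ nor a cell of higher index. The trivial partition $\Omega_1=\Omega$ qualifies, and so does a suitably numbered simplicial mesh.

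Fix a sequence $1=\mu_0\le\mu_1\le\mu_2\le\dots$. A smooth function is *of class $\mu$* if, for some $m\in\mathbb N$,

$$|\partial^\alpha f|\le m^{k+1}k!\,\mu_k^k\qquad\text{for all }\alpha,\quad k=|\alpha| . \tag{4}$$

Let $\mathcal K_m$ consist of all $c\in\mathcal C_b$ whose restriction to each cell has a real extension satisfying (4) on the $1/m$-neighborhood of that cell. By the Denjoy–Carleman theorem [16, Section 1.3], the class is quasi-analytic if

$$\sum_{k\ge1}\frac1{k\mu_k}=\infty, \tag{5}$$

and otherwise it contains cutoff functions. Analytic functions correspond to $\mu_k=1$. The sequence $\mu_k=\log^s(e+k)$, $s\ge0$, satisfies (5) exactly for $s\le1$.

Let $\mathcal C\subset\mathcal C_b$ be closed and convex, and let $c_0\in\mathcal C$ and $c_*\in L^2(\Omega)$. Given $c_n$, choose a real source with $\|q_n\|\le1$ and

$$r_n:=\big((F(c_n)-M^\delta)q_n,q_n\big)\ge\tfrac12\lambda_+(F(c_n)-M^\delta).$$

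With $u_n=G_{c_n}(0,q_n)$, the iteration reads

$$c_{n+1}=\mathcal P_{\mathcal C}\big(c_n+\omega r_nu_n^2+\alpha_n(c_*-c_n)\big),\qquad\alpha_n=\frac1{n+2}. \tag{6}$$

Here $r_nu_n^2$ is the Landweber step for the measurement $(F(c)q_n,q_n)$. The step size $\omega>0$ is fixed so that $4\omega\|G_c(0,q)\|_{L^4}^4\le1$ for all $c\in\mathcal C_b$ and $\|q\|\le1$.

The approximate source condition that we use is

$$(c_*-c^\dagger,c-c^\dagger)\le\varepsilon+A\,\lambda_+\big(F(c)-F(c^\dagger)\big)\qquad\text{for all }c\in\mathcal C_b. \tag{7}$$

**Theorem 2.2.** *The following statements are equivalent.*

*(a) The class is quasi-analytic, i.e., (5) holds.*

*(b) For every $m$ and $\varepsilon>0$, there are $c_*\in L^2(\Omega)$ and $A\ge1$ such that (7) holds for all $c^\dagger\in\mathcal K_m$.*

*(c) For every $m$ and $\varepsilon>0$, there is a convex $\mathcal R:\mathcal C_b\to\mathbb R$ such that, for all $c^\dagger\in\mathcal K_m$ and $c\in\mathcal C_b$,*

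$$F(c)\preceq F(c^\dagger)\ \text{ and }\ \mathcal R(c)\le\mathcal R(c^\dagger)\quad\Longrightarrow\quad\|c-c^\dagger\|\le\varepsilon.$$

*(d) There are anchors $c_*(\delta)$ and stopping indices $N(\delta)$ such that $\|c_{N(\delta)}-c^\dagger\|\to0$ as $\delta\to0$, for every closed convex $\mathcal C\subset\mathcal C_b$, every $c^\dagger\in\mathcal C\cap\bigcup_m\mathcal K_m$, every $c_0\in\mathcal C$, and all data of noise level $\delta$.*

## 3 Basic a-priori estimates

We first show that (7) suffices for global convergence, whatever the size of $A$. The recursion is the usual one for anchored iterations [11, 9].

**Theorem 3.1.** *Let $c^\dagger\in\mathcal C$ satisfy (7) with $A\ge1+\|c_*\|$. Then, for every $c_0\in\mathcal C$,*

$$\|c_n-c^\dagger\|^2\le2\varepsilon+C\Big(\frac{A^2}{n+1}+n\delta^2\Big),\qquad C=C(\Omega,b,\omega).$$

*In particular, $\|c_N-c^\dagger\|^2\le2\varepsilon+CA\delta$ for $N=\lceil A/\delta\rceil$.*

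*Proof.* Lemma 2.1, with $c_n$ in the role of $c^\dagger$, gives

$$\big((F(c_n)-F(c))q_n,q_n\big)\le(c-c_n,u_n^2)\qquad\text{for all }c\in\mathcal C_b. \tag{8}$$

Thus $e_n=c_n-c^\dagger$ satisfies $(u_n^2,e_n)\le\delta-r_n$. By (7), also $(c_*-c^\dagger,e_n)\le\varepsilon+A(2r_n+\delta)$. The projection is non-expansive, $\alpha_n\le1/2$, and $2\omega^2\|u_n^2\|^2\le\omega/2$. Therefore

$$\begin{aligned}\|e_{n+1}\|^2&\le\|(1-\alpha_n)e_n+\omega r_nu_n^2+\alpha_n(c_*-c^\dagger)\|^2\\&\le(1-\alpha_n)^2\|e_n\|^2-\tfrac\omega2r_n^2+2\omega r_n\delta+2\alpha_n\big(\varepsilon+A(2r_n+\delta)\big)+C\alpha_n^2A^2\\&\le(1-\alpha_n)^2\|e_n\|^2+2\alpha_n\varepsilon+C(\delta^2+\alpha_n^2A^2).\end{aligned}$$

After multiplication by $(n+2)^2$, these inequalities telescope and give the result. □

*Proof that (b) implies (c) and (d).* Take $\mathcal R(c)=\|c-c_*\|^2$. If $\mathcal R(c)\le\mathcal R(c^\dagger)$, then $\|c-c^\dagger\|^2\le2(c_*-c^\dagger,c-c^\dagger)$. This is at most $2\varepsilon$ when $F(c)\preceq F(c^\dagger)$, which proves (c).

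For (d), take the anchor and the constant $A_m$ for $\mathcal K_m$ and $\varepsilon=1/m$, with $A_m$ enlarged as in Theorem 3.1. Let $m(\delta)\to\infty$ so slowly that $A_{m(\delta)}\delta\to0$. Since the sets $\mathcal K_m$ increase, Theorem 3.1 applies for all small $\delta$. □

## 4 Approximate source conditions for quasi-analytic coefficients

Fix $m$, and let $c^\dagger\in\mathcal K_m$, $c\in\mathcal C_b$, $h=c-c^\dagger$ and $G=G_{c^\dagger}$. *All constants and all weights $\rho$ in this section are independent of $c$ and $c^\dagger$.* Test functions may be complex valued.

For an open set $U\subset\mathbb R^d$, we call $G(g,q)$ a *$U$-state of size $S$* if $g=0$ outside $U$ and $\|g\|+\|q\|\le S$. Define

$$\eta(U)=\sup\{-Q(u):u\text{ is a }U\text{-state of size }1\}\ge0 .$$

This quantity increases with $U$, and $\eta(\Omega_0)=\lambda_+(F(c)-F(c^\dagger))$ by (2). We call $U$ *accessible* if, for every $\varepsilon\in(0,1)$, there are $A\ge1$ and a weight $0\le\rho\le A$ with

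$$\eta(U)\le\varepsilon+A\,\eta(\Omega_0)+(\rho,h). \tag{9}$$

Clearly $\Omega_0$ is accessible. Our aim is to show that $\Omega$ is.

We work on one cell $\Omega_i$ at a time. Put $U_0=\Omega_0\cup\dots\cup\Omega_{i-1}$, and let $D$ be the union of $\Omega_i$ and a small ball around $y_i$. If $I=1$ and $\Gamma=\partial\Omega$, let $D$ instead be the $1/m$-neighborhood of $\Omega$. In both cases $D$ is connected, it meets $U_0$, and $D\cap\partial\Omega\subset\Gamma$. The extension $\tilde c$ of $c^\dagger|_{\Omega_i}$ satisfies (4) on $D$ and equals $c^\dagger$ almost everywhere in $(D\cap\Omega)\setminus U_0$.

Put $L=-\Delta+\tilde c$. If $v\in H^2(\mathbb R^d)$ has compact support in $D$, then Green's formula shows that

$$v-G(Lv,0)=G\big((c^\dagger-\tilde c)v,\ \partial_nv+v\big)\ \text{ is a $U_0$-state of size }C\|v\|_{H^2}. \tag{10}$$

For $U\supset U_0$, we split $Lv$ into its parts inside and outside $U$ and obtain from (3)

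$$Q(v)\ge-C\eta(U)\|v\|_{H^2}^2-C\|v\|_{H^2}\|Lv\|_{L^2(D\setminus U)}. \tag{11}$$

### 4.1 A local estimate

We apply (11) to approximate exponential solutions. Their construction is the standard analytic WKB method; cf. [21]. The dot denotes the bilinear product on $\mathbb C^d$.

**Lemma 4.1.** *There are $C,\theta_1>0$ with the following property. Let $V$ be holomorphic with $|V|\le1$ on $\{z\in\mathbb C^d:|z|<1/8\}$, and let $\zeta\cdot\zeta=0$, $|\zeta|\ge C$. Then there is a holomorphic function $u_\zeta=e^{\zeta\cdot z}(1+\psi_\zeta)$ on $|z|<1/32$ with*

$$|\psi_\zeta|\le C/|\zeta|,\qquad|e^{-\zeta\cdot z}(\Delta-V)u_\zeta|\le Ce^{-\theta_1|\zeta|}.$$

*Proof.* Write $z=t\zeta/|\zeta|+y$, with $y$ Hermitian orthogonal to $\zeta$, and work where $\phi=1/8-|t|-|y|>0$. By Cauchy's estimates on discs of radius comparable to $\phi/(k+1)$, a bound $|f|\le\phi^{-k}$ implies $|(\Delta-V)f|\le C(k+1)^2\phi^{-k-2}$. Define

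$$a_0=1,\qquad a_{k+1}=\frac1{2|\zeta|}\int_0^t(V-\Delta)a_k\,dt'.$$

The integral of $\phi^{-k-2}$ along the segment is at most $\phi^{-k-1}/(k+1)$. By induction, $|a_k|\le k!\,(C/(|\zeta|\phi))^k$.

On $|z|<1/32$ we have $\phi\ge1/16$, so $|a_k|\le k!\,(C_0/|\zeta|)^k$. These bounds decrease by a factor of at least $e$ in each step up to $K=\lfloor|\zeta|/(eC_0)\rfloor$. Hence $\psi_\zeta=a_1+\dots+a_K$ satisfies the first estimate. The second follows from $e^{-\zeta\cdot z}(\Delta-V)u_\zeta=(\Delta-V)a_K$. □

The next lemma removes the dependence on $V$. Fix $r=1/2000$, and write $|p|_1=|\operatorname{Re}p|+|\operatorname{Im}p|$ for $p\in\mathbb C^d$. For a finite real measure $\sigma$ on $\{z\in\mathbb R^d:|z|\le r\}$, put

$$H(p)=\int e^{p\cdot z}d\sigma,\qquad H^*(p)=\sup_{p'\in\mathbb C^d}|H(p')|e^{-4r|p'-p|_1}.$$

Then $H^*(p')\le H^*(p)e^{4r|p'-p|_1}$. Cauchy's estimate with radii $\alpha_j/(6r)$ gives $|\partial^\alpha H(p)|\le(17r)^{|\alpha|}H^*(p)$. If $\psi$ is holomorphic on $|z|<1/32$, expansion on the polydisc of radius $34r$ therefore yields

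$$\Big|\int e^{p\cdot z}\psi\,d\sigma\Big|\le8\sup|\psi|\;H^*(p). \tag{12}$$

**Lemma 4.2.** *There are $\kappa,C_1,C_2>0$ with the following property. Let $E\ge0$, and suppose that for every $p\in\mathbb C^d$ there are $\xi_\pm\in\mathbb R^d$ with $|\xi_\pm-\operatorname{Re}p|\le|\operatorname{Im}p|$ and*

$$|H(p)|\le\tfrac12\big(H(\xi_+)+H(\xi_-)\big)+\kappa\big(H^*(p)+H^*(\xi_+)+H^*(\xi_-)\big)+Ee^{2r|p|_1}. \tag{13}$$

*Then $H^*(0)\le C_1\int\Theta\,d\sigma+C_2E$, where $\Theta(z)=\int_{\mathbb R^d}e^{\xi\cdot z-3r|\xi|}d\xi$.*

*Proof.* Let $\xi$ be real and $\kappa\le1/6$. Multiply (13) by $e^{-4r|p-\xi|_1}$ and take the supremum over $p$. Since $|\xi_\pm-\xi|\le|p-\xi|_1$, we obtain

$$H^*(\xi)\le2S(\xi)+2Ee^{2r|\xi|},\qquad S(\xi)=\max_{\xi'\in\mathbb R^d}H_+(\xi')e^{-4r|\xi'-\xi|},$$

where $H_+=\max(H,0)$.

Suppose that $H^*(\xi)>4Ee^{2r|\xi|}$. Then $H^*(\xi)\le4S(\xi)$, so $H^*(\xi')\le4H(\xi')$ at a maximizer $\xi'$. The bound on $\nabla H$ shows that $H\ge H(\xi')/2$ on a real ball of fixed radius around $\xi'$. In either case, therefore,

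$$H^*(\xi)\le C\int H_+(\xi')e^{-4r|\xi'-\xi|}d\xi'+4Ee^{2r|\xi|}.$$

The integral $Z=\int H^*(\xi)e^{-3r|\xi|}d\xi$ is finite, because $H^*(\xi)=O(e^{r|\xi|})$. The last inequality gives $Z\le C\int H_+e^{-3r|\xi|}d\xi+CE$. For real $p=\xi$, (13) implies $H_+\le H+3\kappa H^*+Ee^{2r|\xi|}$. Hence

$$Z\le C\int\Theta\,d\sigma+3C\kappa Z+C'E .$$

Choose $\kappa$ with $3C\kappa\le1/2$, and use $H^*(0)\le CZ$. □

**Lemma 4.3.** *There are $\theta\in(0,1)$ and $\tau_0$ with the following property. Let $\tau\ge\tau_0$ be an integer, $1/\tau\le\ell\le1/(3dm\mu_\tau)$, $B(x_0,\ell)\Subset D$ and $|\nu|=1$. Let $U\supset U_0\cup B(x_0-\ell\nu,\ell)$. Then there is a weight $0\le\rho\le e^\tau$ such that*

$$\|hv\|_*^2\le\big(e^{-\theta\tau}+e^\tau\eta(U)+(\rho,h)\big)\|v\|_{H^2}^2\qquad\text{for all }v\in H_0^2(B(x_0,\theta\ell)).$$

*Proof.* We write $\lesssim$ for inequalities up to a factor $C\tau^C$.

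*Step 1: Kelvin transform.* Put $y=\nu+z$ and

$$X(z)=x_0-\ell\nu+\ell\,\frac{y}{y\cdot y},\qquad(Ku)(X(z))=|y|^{d-2}u(z)\quad(z\text{ real}).$$

Then $LKu=-\ell^{-2}|y|^{d+2}(\Delta-W)u$, where $W=\ell^2|y|^{-4}\,\tilde c\circ X$. If $X(z)\notin U$, then $|y|\le1$, that is,

$$\nu\cdot z\le-|z|^2/2 . \tag{14}$$

For complex $|z|<1/8$, we have $|X(z)-x_0|<\ell$ and $|y\cdot y|^{-2}\le2$. Let $P$ be the Taylor polynomial of $\tilde c$ at $x_0$ of degree $\tau-1$. By (4), its term of degree $k$ is at most $m(dm\mu_k\ell)^k\le m3^{-k}$ within complex distance $\ell$ of $x_0$. At real points, the remainder is at most $m3^{-\tau}$. Thus $V=\ell^2(y\cdot y)^{-2}P\circ X$ satisfies the assumptions of Lemma 4.1, and $|V-W|\le e^{-\tau}$ at real points.

*Step 2: Test functions.* Put $\theta_0=\min(\theta_1/2,r^2/8)$ and $s=\theta_0/18$. Let $\chi(z)=\chi_0(z)\chi_1(\nu\cdot z)$ with fixed smooth cutoffs. Here $\chi_0$ is supported in $|z|<r$ and equals one for $|z|\le r/2$, while $\chi_1=1$ on $(-\infty,s]$ and $\chi_1=0$ on $[2s,\infty)$.

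Suppose that $\zeta\cdot\zeta=0$ and $2\operatorname{Re}\zeta=2\tau\nu+\xi$ with $|\xi|\le\tau$. Then $\tau/2\le|\zeta|\le3\tau$, and $w_\zeta=K(\chi u_\zeta)$ satisfies

$$\|w_\zeta\|_{H^2}\lesssim e^{2s\tau+r|\xi|/2},\qquad\|Lw_\zeta\|_{L^2(D\setminus U)}\lesssim e^{-\theta_0\tau+r|\xi|/2}. \tag{15}$$

For the second bound we used (14): outside $U$ we have $\nu\cdot z\le0$, and derivatives of $\chi$ occur only where $\nu\cdot z\le-r^2/8$.

*Step 3: Verification of (13).* With $z=X^{-1}(x)$, define

$$\int f\,d\sigma=\int_\Omega h\,(K\chi)^2e^{2\tau\nu\cdot z}f(z)\,dx,\qquad E=e^{5s\tau}\big(\eta(U)+e^{-\theta_0\tau}\big).$$

The total variation of $\sigma$ is at most $Ce^{4s\tau}$. For $|p|_1>\tau$ and large $\tau$, we thus have

$$|H(p)|+|H(\operatorname{Re}p)|\le Ce^{4s\tau-r\tau}e^{2r|p|_1}\le Ee^{2r|p|_1},$$

so (13) holds with $\xi_\pm=\operatorname{Re}p$.

For $|p|_1\le\tau$, put $p'=2\tau\nu+p$. Choose a real plane containing $\operatorname{Re}p'$ and $\operatorname{Im}p'$, and let $J$ be its rotation by a right angle. The vectors $\zeta_\pm=(p'\pm iJp')/2$ satisfy

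$$\zeta_\pm\cdot\zeta_\pm=0,\qquad\zeta_++\zeta_-=p',\qquad2\operatorname{Re}\zeta_\pm=2\tau\nu+\xi_\pm,$$

where $\xi_\pm=\operatorname{Re}p\mp J\operatorname{Im}p$. Write $w_\pm=w_{\zeta_\pm}$. For every real $\varphi$, the function $w=w_+-e^{i\varphi}\overline{w_-}$ satisfies $(hw,w)\ge Q(w)\ge-Ee^{r|p|_1}$, by (3), (11) and (15). A suitable choice of $\varphi$ gives

$$\Big|\int_\Omega hw_+w_-\Big|\le\frac12\int_\Omega h|w_+|^2+\frac12\int_\Omega h|w_-|^2+Ee^{r|p|_1}.$$

By (12), the integral on the left is $H(p)+O(H^*(p)/\tau)$. Those on the right are $H(\xi_\pm)+O(H^*(\xi_\pm)/\tau)$, since $|1+\psi|^2$ extends holomorphically as $(1+\psi(z))(1+\overline{\psi(\bar z)})$. This proves (13) for large $\tau$.

*Step 4: Conclusion.* Take $w=w_\zeta$ with $\operatorname{Re}\zeta=\tau\nu$. Then $Q(w)\ge-E$ and $(hw,w)\le2H^*(0)$. By (3) and Lemma 4.2,

$$\|hw\|_*^2\le C_3\int\Theta\,d\sigma+C_4E .$$

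Put $\theta=s/2$. On $B(x_0,\theta\ell)$ we have $|z|<s$ and $\chi=1$, so $1/w$ and its derivatives up to order two are $\lesssim e^{s\tau}$. Since $d\le3$, functions in $H^2$ are multipliers of $H^1$. Hence $\|hv\|_*^2\le e^{3s\tau}\|hw\|_*^2\|v\|_{H^2}^2$ for large $\tau$. The assertion follows with

$$\rho=C_3e^{3s\tau}(K\chi)^2e^{2\tau\nu\cdot z}\,\Theta(z).\qquad\square$$

### 4.2 Propagation through the domain

We use the three balls inequality [3]: if $\Delta u=Vu$ in $B(0,3)$ with $|V|\le1$, then

$$\|u\|_{L^2(B(0,2))}\le C\|u\|_{L^2(B(0,1))}^\vartheta\|u\|_{L^2(B(0,3))}^{1-\vartheta},$$

where $C$ and $\vartheta\in(0,1)$ depend only on $d$. By duality, as in [19], it allows us to move sources.

**Lemma 4.4.** *Let $B_k=B(x',ka)$, $B_3\Subset D$ and $9ma^2\le1$. For $\epsilon\in(0,1)$, every $g\in L^2(B_2)$ can be written as $g=g'+Lv+g''$, with $g'\in L^2(B_1)$, $v\in H_0^2(B_3)$, $g''\in L^2(B_3)$ and*

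$$\|g''\|\le\epsilon\|g\|,\qquad\|g'\|+\|v\|_{H^2}\le C\epsilon^{-\beta}\|g\|.$$

*The constants $C,\beta>0$ depend only on $d$.*

*Proof.* By scaling and Young's inequality, all solutions $u\in H^1(B_3)$ of $Lu=0$ satisfy

$$|(u,g)|\le\|g\|\big(\epsilon\|u\|_{L^2(B_3)}+C\epsilon^{-\beta}\|u\|_{L^2(B_1)}\big).$$

The Hahn–Banach theorem provides $g'$ and $g''$ with the stated bounds such that $g-g'-g''$ is orthogonal to these solutions. The Dirichlet problem $Lv=g-g'-g''$, $v\in H_0^1(B_3)$, is coercive, and elliptic regularity bounds $\|v\|_{H^2}$. By Green's formula, the orthogonality means that $\partial_nv=0$ on $\partial B_3$. □

Now let $U'\supset U_0$ be open, $B(\bar x,t_1)\Subset D$ and $0<t_0<t_1$. We abbreviate $U(t)=U'\cup B(\bar x,t)$ and $\eta(t)=\eta(U(t))$.

**Lemma 4.5.** *There are $\gamma>0$ and integers $\Lambda\ge3$ and $n_0$ with the following property. If $n\ge n_0$ is an integer, $t_0\le t\le t_1$ and $1/n\le\ell\le\gamma/\mu_{\Lambda n}$, then*

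$$\eta(t+\theta\ell/8)\le e^{-n}+e^{(\Lambda-2)n}\eta(t)+(\rho,h)$$

*for a weight $0\le\rho\le e^{(\Lambda-2)n}$.*

*Proof.* Choose $\gamma$ smaller than $t_0$, $1/(3dm)$ and the distance from $B(\bar x,t_1)$ to $\partial D$. Put $a=\theta\ell/4$. Take an $a/2$-net of at most $Cn^d$ points $x_l$ on $\partial B(\bar x,t)$, with outer normals $\nu_l$. The balls $B_k^l=B(x_l-a\nu_l,ka)$ satisfy $B_1^l\subset U(t)$ and $B_3^l\subset B(x_l,\theta\ell)$, and the $B_2^l$ cover $U(t+a/2)\setminus U(t)$.

Let $u=G(g,q)$ be a $U(t+a/2)$-state of size one. Distribute the part of $g$ outside $U(t)$ among the $B_2^l$, and apply Lemma 4.4 with $\epsilon=e^{-2n}$. By (10), this gives

$$u=u'+\sum_lv_l+u'',\qquad v_l\in H_0^2(B_3^l),\qquad\|u''\|_{H^1}\le Cn^de^{-2n}.$$

For large $n$, the function $u'$ is a $U(t)$-state of size $S=e^{(2\beta+1)n}$, and $\sum_l\|v_l\|_{H^2}\le S$.

Put $k=4\beta+4$. Fix integers $T\ge2k/\theta$ and $\Lambda\ge2k+T+2$. Lemma 4.3 applies at each $x_l$ with $\tau=Tn$, and gives

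$$\|hv_l\|_*\le SY_l^{1/2},\qquad Y_l=e^{-\theta\tau}+e^\tau\eta(t)+(\rho_l,h)\ge0 .$$

Since $u$ is bounded in $H^1$, we have $|Q(u)-Q(u-u'')|\le Cn^de^{-2n}$. Expanding $Q(u'+\sum_lv_l)$ and using (3), we obtain

$$\eta(t+a/2)\le Cn^de^{-2n}+S^2\eta(t)+CS^2\sum_lY_l^{1/2}.$$

Now insert $S^2=e^{(k-2)n}$ and $Y_l^{1/2}\le e^{-kn}+e^{kn}Y_l$. The constant terms add up to at most $Cn^de^{-2n}$. The coefficient of $\eta(t)$ and the resulting weight are at most $Cn^de^{(2k+T-2)n}$. This proves the lemma for large $n$. □

Each step multiplies the required order $n$ by $\Lambda$ and advances by a distance comparable to $1/\mu_{\Lambda n}$. Condition (5) says that these distances have an infinite sum.

**Theorem 4.6.** *Assume (5). For every $m$ and $\varepsilon\in(0,1)$, there are $A\ge1$ and a weight $0\le\rho\le A$ such that $c_*=-\rho$ satisfies (7) for all $c^\dagger\in\mathcal K_m$. If $\mu_k\equiv1$, $I=1$ and $\Gamma=\partial\Omega$, one can take $A\le C\varepsilon^{-C}$ with $C=C(\Omega,b,m)$.*

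*Proof.* *Step 1: Enlarging a ball.* Let $U'\supset U_0\cup B(\bar x,t_0)$ be accessible, and let $B(\bar x,t_1)\Subset D$. We show that $U(t_1)$ is accessible.

Let $n$ be large and $k_j=\Lambda^jn$. Put $\ell_j=\gamma/\mu_{k_{j+1}}$ if this number is at least $1/k_j$, and $\ell_j=0$ otherwise. Since

$$\sum_{k_j\le k<k_{j+1}}\frac1{k\mu_k}\le\frac\Lambda{\mu_{k_j}}\qquad\text{and}\qquad\sum_j\frac1{k_j}<\infty,$$

condition (5) implies $\sum_j\ell_j=\infty$. The radii $s_0=t_1$, $s_{j+1}=\max(t_0,s_j-\theta\ell_j/8)$ therefore reach $t_0$ after finitely many steps, say $J$. By Lemma 4.5, or trivially if $\ell_j=0$,

$$\eta(s_j)\le e^{-k_j}+e^{(\Lambda-2)k_j}\eta(s_{j+1})+(\rho_j,h).$$

The numbers $P_j=\exp\big((\Lambda-2)\sum_{l<j}k_l\big)$ satisfy $P_je^{-k_j}\le e^{-n-j}$. Multiplying by $P_j$ and summing gives

$$\eta(t_1)\le2e^{-n}+P_J\,\eta(U')+\Big(\sum_{j<J}P_j\rho_j,\ h\Big). \tag{16}$$

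Choose $n$ with $2e^{-n}\le\varepsilon/2$, and insert (9) for $U'$ with accuracy $\varepsilon/(2P_J)$.

*Step 2: Exhausting the cells.* Suppose that $U_0$ is accessible. Every point of $D$ can be reached by a finite chain of balls compactly contained in $D$, the first centered in $U_0$ and each further one centered in its predecessor. By Step 1, every compact subset of $D$ lies in an accessible set $U\supset U_0$.

The embedding $H^1\subset L^4$ gives $\|g1_Z\|_*\le C|Z|^{1/4}\|g\|$ for measurable $Z\subset\Omega$. Hence

$$\eta(U_0\cup\Omega_i)\le\eta(U)+C|\Omega_i\setminus U|^{1/4},$$

and $U_0\cup\Omega_i$ is accessible. By induction on $i$, so is $\Omega$.

*Step 3: The source condition.* Choose $\varphi\in C_c^\infty(\Omega_1\cup\dots\cup\Omega_I)$ with $0\le\varphi\le1$ and $b^2\int_\Omega(1-\varphi^2)\le\varepsilon/2$. The function $v=\varphi\sqrt{1+c^\dagger}$ is an $\Omega$-state whose size is bounded uniformly on $\mathcal K_m$. Thus $(h,v^2)\ge Q(v)\ge-C_\varphi\eta(\Omega)$, and

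$$-(c^\dagger,h)\le\varepsilon/2+C_\varphi\eta(\Omega)+(\varphi^2,h).$$

Inserting (9) for $\Omega$, with accuracy $\varepsilon/(2C_\varphi)$, yields (7).

*Step 4: The analytic case.* If $\mu_k\equiv1$, then $\ell_j=\gamma$ for large $n$, so $J$ does not depend on $n$. The coefficient and the weight in (16) are then at most $Ce^{Cn}$. Step 1 therefore preserves bounds of the form $A\le C\varepsilon^{-C}$. If also $I=1$ and $\Gamma=\partial\Omega$, then $\overline\Omega\subset D$ is covered after a fixed number of applications of Step 1, and we may take $\varphi=1$ in Step 3. □

This proves that (a) implies (b). Balancing the two terms in Theorem 3.1 gives a rate.

**Theorem 4.7.** *Let $\mu_k\equiv1$, $I=1$ and $\Gamma=\partial\Omega$. For every $m$, there are $C,\vartheta>0$, anchors $c_*(\delta)$ and indices $N(\delta)\le C\delta^{-2}$ such that*

$$\|c_{N(\delta)}-c^\dagger\|\le C\delta^\vartheta$$

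*for every closed convex $\mathcal C\subset\mathcal C_b$, all $c^\dagger\in\mathcal K_m\cap\mathcal C$ and all $c_0\in\mathcal C$.*

*Proof.* Write $A\le C\varepsilon^{-\beta}$ in Theorem 4.6, and apply Theorem 3.1 with $\varepsilon=\frac12\delta^{1/(1+\beta)}$. □

**Remark 4.8.** Under (5), finitely many measurements suffice for any given accuracy on $\mathcal K_m$. If the finite rank orthogonal projections $\Pi_k$ tend strongly to the identity, compactness of the trace gives $\sup_{c\in\mathcal C_b}\|F(c)-\Pi_kF(c)\Pi_k\|\to0$. The truncation can thus be counted as noise.

## 5 Classes that are not quasi-analytic

Throughout this section, we assume that (5) fails. We construct a perturbation $h$ for which the quadratic term in (2) dominates the linear term for every source. Let $\hat g(z)=\int g(t)e^{-zt}dt$.

**Lemma 5.1.** *For every $\epsilon>0$, there is a real function $g\ne0$ of class $\mu$ on $\mathbb R$, supported in $[0,2]$, with $|g|\le\epsilon$ and*

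$$|\hat g(2x)|\le\epsilon\sup_{\operatorname{Re}z\ge x}|\hat g(z)/z|^2\qquad\text{for all }x\ge1. \tag{17}$$

*Proof.* By Cauchy condensation, $\sum_j1/\mu_{2^j}<\infty$. The numbers $w_j=\max_{0\le l\le j}2^{l-2j}/\mu_{2^l}$ therefore satisfy

$$\sum_j2^jw_j<\infty,\qquad2\le\frac{w_j}{w_{j+1}}\le4,\qquad w_j\ge\max\Big(\frac{2^{-j}}{\mu_{2^j}},\frac{4^{-j}}{\mu_1}\Big).$$

For integers $p$ and $J$, put $T=1/w_J$ and

$$\phi(z)=\frac1{1+z}\Big(\frac{1-z}{1+z}\Big)^p,\qquad\Phi(z)=\Big(\frac z{z+T}\Big)^{\lfloor T\rfloor}\prod_{j\ge J}\phi(w_jz)^{2^j}.$$

The product is holomorphic for $\operatorname{Re}z>-T$. We first fix $p$ and then take $J$ large, so that $T$ is large and $D_J=\sum_{j\ge J}2^jw_j$ is small.

*Step 1: Comparison of two rays.* For $x>0$, let $x^\sharp=(1+3i)x$. Since $|1\pm x^\sharp|^2=1\pm2x+10x^2$, direct calculation gives

$$\frac{|1-2x|}{1+2x}<\Big|\frac{1-x^\sharp}{1+x^\sharp}\Big|^2,\qquad\frac1{1+2x}\le\frac{1+10x^2}{|1+x^\sharp|^2},\qquad\frac{2x}{1+2x}\le\Big|\frac{x^\sharp}{1+x^\sharp}\Big|^2,$$

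the last for $x\ge1$. On $[1,4]$, the quotient of the two sides of the first inequality is at most $e^{-\gamma_1}$ for some $\gamma_1>0$.

For $x\ge T$, choose $j\ge J$ with $1\le w_jx\le4$. The bounds on $w_l/w_{l+1}$ imply $\sum_{l\ge J}2^l\log(1+10w_l^2x^2)\le C_12^j$ with an absolute constant. Fix $p\ge(C_1+1)/\gamma_1$. Comparing factor by factor, and using $x\le4^{j+1}\mu_1$, we find

$$|\Phi(2x)|\le e^{-2^j}|\Phi(x^\sharp)|^2\le e^{-\sqrt{x/(4\mu_1)}}\,|\Phi(x^\sharp)|^2\qquad(x\ge T). \tag{18}$$

On the ray $\{x^\sharp\}$, the rational function $\phi$ has no zeros, and $\phi(0)=1$. Hence $|\phi(x^\sharp)|\ge e^{-Cx}$. Also $|\phi|\le1$ for $\operatorname{Re}z\ge0$. For large $J$, it follows that

$$\begin{aligned}|\Phi(x^\sharp)|^2&\ge(10/13)^Te^{-CD_Jx}\ge e^{-0.3x}&&(x\ge T),\\|\Phi(2x)|&\le(2/3)^{\lfloor T\rfloor}\le e^{-0.4T}&&(0\le x\le T).\end{aligned} \tag{19}$$

*Step 2: Regularity.* For $\operatorname{Re}z\ge0$ and each $j\ge J$, we have $|\Phi(z)|\le|1+w_jz|^{-2^j}$. Thus $\Phi=\hat g_0$ for a real smooth function $g_0$ that vanishes on $t\le0$. Fourier inversion gives

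$$|g_0^{(k)}|\le w_j^{-k-1}\qquad\text{if }j\ge J\text{ and }2^j\ge k+2 .$$

In particular, $|g_0|\le T$. For large $k$, take the least such $j$. Then $2^{j-2}\le k$, so $1/w_j\le16/w_{j-2}\le16k\mu_k$, and also $1/w_j\le Ck^2$. Hence $|g_0^{(k)}|\le Ck^2(16k\mu_k)^k$, and $g_0$ is of class $\mu$.

*Step 3: Truncation.* For $0\le s\le1/2$, we have $|\phi(-s+iy)|\le e^{Cs}(1+y^2)^{-1/2}$. Moreover, $|z/(z+T)|\le1$ for $\operatorname{Re}z\ge-T/2$. Moving the inversion contour to $\operatorname{Re}z=-T/2$ therefore gives $|g_0(t)|\le Te^{CD_JT-Tt/2}$.

Choose $0\le\chi\le1$ of class $\mu$ with $\chi=1$ on $t\le1$ and $\chi=0$ on $t\ge2$. By the Leibniz rule and the monotonicity of $\mu_k$, the product $\chi g_0$ is of class $\mu$. For large $J$, its transform $\Psi$ satisfies

$$|\Psi(z)-\Phi(z)|\le e^{-0.4T-\operatorname{Re}z}\qquad(\operatorname{Re}z\ge0).$$

Put $y=\max(x,T)$. Together with (18) and (19), this shows that $\Psi(y^\sharp)\ne0$ and

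$$|\Psi(2x)|\le Ce^{-\gamma_2\sqrt y}\,|\Psi(y^\sharp)|^2,$$

with $C,\gamma_2>0$ independent of $J$. For large $J$, the factor $Ce^{-\gamma_2\sqrt y}$ is at most $\epsilon^2/(10Ty^2)$ for all $y\ge T$. Then $g=\epsilon\chi g_0/T$ satisfies (17). □

**Theorem 5.2.** *Suppose that (5) fails, and let $\bar c=b/2$. There is a function $h\ne0$ of class $\mu$, compactly supported in $\Omega$, with $|h|\le b/2$ and*

$$F(\bar c)\preceq F(\bar c+h)\qquad\text{and}\qquad F(\bar c)\preceq F(\bar c-h). \tag{20}$$

*Proof.* After a translation, $B(0,R)\Subset\Omega$. Put $h(x)=g(\log(R/|x|))$, with $g$ from Lemma 5.1 and $\epsilon\le b/2$. This function is supported in the closure of the annulus $S=\{Re^{-2}<|x|<R\}$. It is of class $\mu$, because the usual estimate for compositions of analytic functions holds for derivatives of order $k$ with the extra factor $\mu_k^k$.

Let $u=G_{\bar c}(0,q)$ with $q$ real, and write $r=|x|$. On $B(0,R)$, expand $u=\sum u_{nl}f_n(r)Y_{nl}$ in real orthonormal spherical harmonics of degree $n$. Here

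$$f_n(r)=\sum_{k\ge0}\beta_{nk}(r/R)^{n+2k},\qquad\beta_{n0}=1,\qquad\beta_{nk}=\frac{\bar cR^2\,\beta_{n,k-1}}{2k(2k+2n+d-2)} .$$

Thus $f_n=(r/R)^n\tilde f_n$, with $1\le\tilde f_n\le C$ and $|\tilde f_n'|\le C$. These and the following constants are independent of $n$ and $\epsilon$. Squaring the series gives

$$\Big|\int_0^Rhf_n^2r^{d-1}dr\Big|=R^d\Big|\sum_{k,k'}\beta_{nk}\beta_{nk'}\,\hat g(2n+2k+2k'+d)\Big|\le C\sup_{x\ge n+1}|\hat g(2x)|.$$

For $\operatorname{Re}z\ge n+1$, the function $v=(r/R)^{z-n}r^{-d}Y_{nl}/\tilde f_n$ satisfies $\|v\|_{H^1(S)}\le C|z|$ and $\int_Shf_nY_{nl}v=\hat g(z)$. By (17),

$$\Big|\int_0^Rhf_n^2r^{d-1}dr\Big|\le C\epsilon\,\|hf_nY_{nl}\|_{H^1(S)'}^2 .$$

The expansion in spherical harmonics is orthogonal in $H^1(S)$ and in its dual. Summing, and using a bounded extension from $H^1(S)$ to $H^1(\Omega)$, we obtain

$$|(hu,u)|\le C\epsilon\|hu\|_{H^1(S)'}^2\le C\epsilon\|hu\|_*^2 .$$

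Apply Lemma 2.1 with $c^\dagger=\bar c$ and $c=\bar c\pm h$. For small $\epsilon$, it gives $Q(u)\le0$ for both signs, which is (20). □

*Completion of the proof of Theorem 2.2.* Suppose that (a) fails. The coefficients $c^\pm=\bar c\pm h$ belong to some $\mathcal K_m$. Every convex $\mathcal R$ satisfies $\mathcal R(\bar c)\le\mathcal R(c^\pm)$ for at least one sign. By (20), statement (c) fails for $\varepsilon<\|h\|$, and hence so does (b).

For (d), take $\mathcal C=\{\bar c+th:|t|\le1\}$, $c_0=\bar c$ and exact data, and write $c_n=\bar c+t_nh$. Consider an anchor with $(c_*-\bar c,h)\le0$, and let $c^\dagger=c^+$. If $t_n\le0$, then (20) and (8) give $0\le r_n\le|t_n|(h,u_n^2)$. By the choice of $\omega$,

$$\omega r_n(u_n^2,h)/\|h\|^2\le|t_n|/4 .$$

Before projection, the coordinate of the next iterate along $h$ is therefore at most $(1-\alpha_n)t_n+|t_n|/4\le0$. Hence $t_n\le0$ and $\|c_n-c^+\|\ge\|h\|$ for all $n$. If $(c_*-\bar c,h)\ge0$, the same argument applies to $c^\dagger=c^-$. For any family of anchors, one of the two cases occurs along a sequence $\delta\to0$, so (d) fails. □

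**Remark 5.3.** The same argument shows that no convex cost makes both $c^+$ and $c^-$ the unique minimizers of (1) for their own exact data, over any convex set containing them. The failure of (d), however, uses the freedom to choose $\mathcal C$. For $\mathcal C=\mathcal C_b$, we have not excluded convergence along a sequence of anchors by a mechanism other than (7).

## 6 Discussion

For absorption tomography, the cone and smallness conditions of the classical analysis can be replaced by a regularity assumption on the true coefficient, if the residual is taken one-sidedly and the anchor is chosen appropriately. Convergence is then global. Among Denjoy–Carleman classes on a known partition, Theorem 2.2 identifies quasi-analyticity as the exact assumption.

The smooth test coefficient $\frac12(\sin(\pi x)\cos(\pi y)+1)$ of [9] is covered by Theorem 4.7. The discontinuous one is covered by Theorem 2.2 only if its interfaces are known.

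The anchors change with the required accuracy and become very large, and we make no claim about numerical efficiency. The negative result concerns the relaxation (1) and the iteration (6), not the identifiability of smooth coefficients. Unknown interfaces and a-posteriori stopping rules are not treated here.

## References

[1] G. S. Alberti, R. Petit, C. Poon and I. Waldspurger. On the non-convexity issue in the radial Calderón problem. arXiv:2507.03379.

[2] G. S. Alberti, R. Petit and S. Sanna. A convex lifting approach for the Calderón problem. arXiv:2507.00645.

[3] G. Alessandrini, L. Rondi, E. Rosset and S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems*, 25:123004, 2009.

[4] G. Alessandrini and S. Vessella. Lipschitz stability for the inverse conductivity problem. *Adv. Appl. Math.*, 35:207–241, 2005.

[5] A. B. Bakushinsky and M. Yu. Kokurin. *Iterative Methods for Approximate Solution of Inverse Problems*. Springer, Dordrecht, 2004.

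[6] T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.*, 1:137–152, 1953.

[7] L. Busch, T. Liimatainen and G. Uhlmann. Density of products of solutions and the linearized Calderón problem in an analytic background. arXiv:2610.19288.

[8] D. Dos Santos Ferreira, C. E. Kenig, J. Sjöstrand and G. Uhlmann. On the linearized local Calderón problem. *Math. Res. Lett.*, 16:955–970, 2009.

[9] H. Egger. On the convergence of modified Landweber iteration for nonlinear inverse problems. SFB-Report 2010-017, Graz, 2010.

[10] J. Flemming and B. Hofmann. A new approach to source conditions in regularization with general residual term. *Numer. Funct. Anal. Optim.*, 31:254–284, 2010.

[11] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 73:957–961, 1967.

[12] M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72:21–37, 1995.

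[13] B. Harrach. The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization. *SIAM J. Math. Anal.*, 55:5666–5684, 2023.

[14] B. Harrach. A fully globalized solver for discretized inverse elliptic coefficient problems with exact data. arXiv:2609.03631.

[15] T. Hohage and F. Weidling. Verification of a variational source condition for acoustic inverse medium scattering problems. *Inverse Problems*, 31:075006, 2015.

[16] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, Berlin, 1990.

[17] M. V. Klibanov, J. Li and W. Zhang. Convexification of electrical impedance tomography with restricted Dirichlet-to-Neumann map data. *Inverse Problems*, 35:035005, 2019.

[18] R. V. Kohn and M. Vogelius. Determining conductivity by boundary measurements II. Interior results. *Comm. Pure Appl. Math.*, 38:643–667, 1985.

[19] A. Rüland and M. Salo. Quantitative Runge approximation and inverse problems. *Int. Math. Res. Not.*, 2019:6216–6234, 2019.

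[20] O. Scherzer. A modified Landweber iteration for solving parameter estimation problems. *Appl. Math. Optim.*, 38:45–68, 1998.

[21] J. Sjöstrand. Singularités analytiques microlocales. *Astérisque*, 95, 1982.

[22] J. Sylvester and G. Uhlmann. A global uniqueness theorem for an inverse boundary value problem. *Ann. of Math.*, 125:153–169, 1987.
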